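# Ad Hoc Microphone Array Calibration: A Range-Aware Algorithm and Optimal Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $N$ microphones scattered on a round table can be located from incomplete, noisy pairwise distances. A distance is available only if it lies within a fixed range, and then only with probability $p$ and relative noise level $\varsigma$. Taghizadeh et al. bounded the calibration error by a sum of two terms, of orders $\log N/(pN)$ and $\varsigma/\sqrt{pN}$, assuming that almost all pairs are within range. We remove that assumption and find the optimal order for all $pN\gtrsim\log N$. If the range is shorter than the radius of the table, it is the *minimum* of $1/(pN)$ and $\varsigma/\sqrt{pN\log(pN)}$. If the range is longer than the radius, it is the second quantity alone. A polynomial-time algorithm attains these rates without knowing the level or the law of the noise. Matching lower bounds hold for every estimator.

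**Keywords:** Ad hoc microphone array calibration, Euclidean distance matrix completion, Structured missing entries, Multiplicative noise, Optimal rates.

## 1. Introduction

An ad hoc microphone array can serve for beamforming or source localization only once the positions of its elements are known. Calibration recovers these positions from estimates of the pairwise distances. The estimates are noisy, some are lost at random, and none is available beyond a range $d_{\max}$.

Keshavan et al. [2] bounded the error of low-rank matrix completion from noisy entries. Parhizkar et al. [3] carried that analysis over to calibration with structured missing entries. Taghizadeh et al. [1] followed this route for $N$ microphones on a table of radius $a$. Their main theorem states that, with probability at least $1-N^{-3}$,

$$
\operatorname{dist}(X,\hat X)\le C\,\frac{a^2\log N}{pN}+C'\,\frac{\varsigma\,d_{\max}^2}{\sqrt{pN}}, \tag{1}
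$$

provided that the right side is small enough. The proof takes $pN\gtrsim\log N$. It also assumes that only a fraction $O(\log N/N)$ of the pairs is out of range [1, Appendix 1], which forces $d_{\max}\to2a$.

For short ranges, Karbasi and Oh [4] analyzed shortest-path completion. Javanmard and Montanari [5] analyzed a semidefinite program under bounded adversarial noise. For complete data, Vishwanath and Arias-Castro [6] proved that classical scaling has error of order $N^{-1/2}$ under many noise models, including multiplicative ones.

Other studies use only the list of pairs that are within range. Dani et al. [7] reconstruct points in a unit square with error $O(\sqrt{\log N/N})$ for a family of slowly shrinking ranges. For another random geometric graph model, [8, Proposition 2.7] gives a uniform error $O(\log^2N/N)$.

The goal of this paper is to find the best possible error in the model of [1]. For a fixed ratio $d_{\max}/a$, we prove that its order is

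$$
a^2\min\Big\{\frac1{pN},\ \frac{\varsigma}{\sqrt{pN\log(pN)}}\Big\}\quad\text{if }d_{\max}<a,
\qquad
\frac{a^2\varsigma}{\sqrt{pN\log(pN)}}\quad\text{if }d_{\max}>a .
$$

In the first case both terms of (1) are reduced, and their sum becomes a minimum. In the second case the first term disappears and the second is reduced. At a fixed noise level, a short range therefore permits a much smaller error than an unlimited one.

Section 2 recalls the acoustic setting and Section 3 states the model. Section 4 describes the algorithm and Section 5 gives its guarantees. Related methods are discussed in Section 6, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Example Use Case

In the scenario of [1], the distance between two microphones is estimated from the coherence of their signals in a diffuse noise field. The estimate degrades as the distance grows, and it is unusable beyond about 73 cm in the room studied there. On a table of radius 1 m, such a range falls in the case $d_{\max}<a$. We keep the idealization of [1] that the range limit is sharp, and we take it to be known. The rate $1/(pN)$ relies on this.

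## 3. Problem Formulation

### 3.1. Distance Matrix

The positions $x_1,\dots,x_N$, with $N\ge2$, are independent and uniform on a disc $\Omega$ of radius $a$. They are the rows of $X$, and $d_{ij}=|x_i-x_j|$. Each unordered pair carries an independent Bernoulli($p$) variable $b_{ij}$. The pair is observed when

$$A_{ij}=b_{ij}\,\mathbf 1\{d_{ij}<d_{\max}\}$$

equals one. We are not told why a pair is missing. The parameters $a$, $d_{\max}$ and $p$ are known, and we write

$$k=pN,\qquad r=\min\{d_{\max}/a,\,2\}.$$

### 3.2. Noise Model

An observed pair returns $\tilde d_{ij}=d_{ij}(1+\Upsilon_{ij})$. The $\Upsilon_{ij}$ are i.i.d., centered and independent of everything else, with

$$\mathbb P(|\Upsilon_{ij}|\ge t)\le2e^{-t^2/(2\varsigma^2)}. \tag{2}$$

Their law and the level $\varsigma\le1$ are unknown.

### 3.3. Evaluation Measure

As in [1], with $J=I-\mathbf 1\mathbf 1^T/N$,

$$\operatorname{dist}(X,\hat X)=\frac1N\big\|JXX^TJ-J\hat X\hat X^TJ\big\|_F .$$

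This measure scales as $a^2$, so we set $a=1$ everywhere except in the statement of Theorem 1.

We write $|\cdot|$ for Euclidean and operator norms. For a family $v$ of $n$ planar vectors, put $\|v\|_s=(n^{-1}\sum_i|v_i|^s)^{1/s}$. An estimate $y$ has *$\ell^s$ error* at most $\varepsilon$ if $\|y-x\|_s\le\varepsilon$ after a rigid motion of $y$, reflections included. Since $\|JX\|_F\le\sqrt N$,

$$\ell^2\text{ error}\le\varepsilon\le1\quad\Longrightarrow\quad\operatorname{dist}\le3\varepsilon. \tag{3}$$

Throughout, $\kappa\in(0,1/2]$ is fixed and $r\ge\kappa$ unless stated otherwise. Constants $c,C$ may depend on $\kappa$, unless they are called absolute.

## 4. Range-Aware Calibration Algorithm

The algorithm computes one estimate from the measured distances and a second from the range limit, and then chooses between them. Its tuning constants depend only on $\kappa$ and are fixed in the proofs. We write $[z]_h$ for the projection of $z\in\mathbb R^2$ onto the disc of radius $h$ about the origin. It is applied to a family vector by vector.

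Some steps locate only the microphones outside a group of *helpers*. In that case we split the array into three nearly equal groups. We run the step with the first group as helpers, and again with the second. We then *merge* the two results by least-squares rigid (Procrustes) alignment on the third group.

### 4.1. Initial Placement

Put $K(z,z')=(r-|z-z'|)_+$ and $B_{ij}=A_{ij}(r-\tilde d_{ij})/p$, with $B_{ii}=0$. Given the positions, $B_{ij}$ has mean $K(x_i,x_j)$ for $i\ne j$.

A set $V$ of microphones is *coarsely placed* as follows.

1. Let $\hat K$ be the best approximation of $(B_{ij})_{i,j\in V}$ of a fixed rank $m$.
2. Divide $\Omega$ into finitely many cells of positive area and diameter at most $s$, and mark a point in each.
3. Draw a random representative from $V$ for each cell. Put every microphone at the marked point of the cell whose representative has the nearest row of $\hat K$.
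4. Repeat the previous step $C\log N$ times, and keep the candidate $y$ that minimizes $\|(K(y_i,y_j))-\hat K\|_F$.

Given estimates $y_j$ on $V$, a microphone $i\notin V$ is *attached* at

$$y_i=\arg\min_z\sum_{j\in V}\big[K(z,y_j)^2-2B_{ij}K(z,y_j)\big]. \tag{4}$$

Here $z$ runs over a grid of mesh $1/k$ in the disc of radius 3 about the centroid of the $y_j$.

### 4.2. Estimation from the Measured Distances

For a configuration $y$ and a set of pairs, let $d(y)$ be the vector of lengths. Its Jacobian $R=R(y)$ is the rigidity matrix:

$$(Rv)_{ij}=\Big\langle\frac{y_i-y_j}{|y_i-y_j|},\,v_i-v_j\Big\rangle .$$

Put $Q(v)=d(y+v)-d(y)-Rv$. Give each pair one of three colors at random. Each color class then follows the model with $p/3$ in place of $p$. Stage $l$ below uses only color $l$, and $y$ denotes the output of the preceding stage.

*Stage 1.* Place the helpers coarsely, attach the other microphones, and merge.

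*Stage 2.* Use the observed pairs with $|y_i-y_j|\ge\kappa/4$. For a small constant $\eta$, iterate the map

$$\mathcal T(z)=R^+\big(\tilde d-d(y)-Q([z]_{2\eta})\big) \tag{5}$$

from zero to its fixed point $z_*$, and output $y+[z_*]_{2\eta}$. Here $R^+$ is the pseudoinverse.

*Stage 3.* Let $d_0=k^{-1/24}$. Give each observed pair the weight

$$w_{ij}=\frac{|y_i-y_j|^2}{\max\{|y_i-y_j|,d_0\}^4},$$

omitting pairs of weight zero. With $W=\operatorname{diag}(w_{ij})$ and $\Lambda=R^TWR$, output

$$\hat X^{\rm d}=y+\Lambda^+R^TW\big(\tilde d-d(y)\big). \tag{6}$$

### 4.3. Estimation from the Range Limit

This step is used when $r\le1-\kappa$. Let $\psi(s)=(1-s^2)_+^3(1-9s^2)$, the derivative of $s(1-s^2)_+^4$. It is $C^2$, and

$$\int_{-1}^0\psi=0,\qquad\int_{-1}^0\psi'=1. \tag{7}$$

Put $\phi_h(z)=\psi\big((|z|-r)/h\big)\,z/|z|$. With $\alpha=1/100$ and constants $\vartheta,\epsilon\in(0,1)$, define

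$$\delta_t=\vartheta^tk^{-1/13},\qquad D_t=k\delta_t,\qquad h_t=\delta_tD_t^{\alpha}/\epsilon,\qquad n_t=\lceil ND_t^{-1/2}\rceil. \tag{8}$$

Let $T$ be the first index with $D_T\le D_*$, where $D_*$ is a large constant.

Locate half of the helpers by Section 4.2, using only the pairs among them. Attach all other microphones by (4). In round $t=0,\dots,T-1$, take a batch of $n_t$ unused helpers and freeze their estimates. Update every microphone that is still unused by

$$y_i\leftarrow y_i-\frac14\Big[\frac1{pn_t}\sum_{j\in\text{batch }t}A_{ij}\,\phi_{h_t}(y_i-y_j)\Big]_{h_t}. \tag{9}$$

Keep the final estimates of the microphones that are not helpers, and merge. The result is $\hat X^{\rm r}$.

The update uses only pairs whose estimated length is close to the range. By (7), its mean nearly vanishes at the true positions and responds linearly to small errors.

### 4.4. Selection

Let $C_*$ be the constant of Theorem 3 below. Output $\hat X=\hat X^{\rm r}$ if $r\le1-\kappa$ and $\operatorname{dist}(\hat X^{\rm d},\hat X^{\rm r})>2C_*/k$. Otherwise output $\hat X=\hat X^{\rm d}$.

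Each step, and each iteration of (5), takes polynomial time in real arithmetic. The iteration converges geometrically. Stopping it after $l\ge\log_2N$ steps only replaces $\varsigma$ by $\max\{\varsigma,N2^{-l}\}$ in the upper bounds below.

## 5. Theoretical Guarantees

**Theorem 1.** *There are constants $C_0,C_1$ depending only on $\kappa$, and absolute constants $C_2,c>0$, such that the following holds whenever $d_{\max}\ge\kappa a$ and $pN\ge C_0\log N$.*

*(a) With probability at least $1-N^{-3}$, the output of the algorithm satisfies*

$$\operatorname{dist}(X,\hat X)\le C_2\,\frac{a^2\varsigma}{\sqrt{pN\log(pN)}} .$$

*If $d_{\max}\le(1-\kappa)a$, it satisfies*

$$\operatorname{dist}(X,\hat X)\le a^2\min\Big\{\frac{C_1}{pN},\ \frac{C_2\,\varsigma}{\sqrt{pN\log(pN)}}\Big\}. \tag{10}$$

*(b) Let the noise be Gaussian with variance $\varsigma^2$. Every estimator satisfies, with probability at least $0.9$,*

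$$\operatorname{dist}(X,\hat X)\ge c\,a^2\min\Big\{\frac1{pN},\ \frac{\varsigma}{\sqrt{pN\log(pN)}}\Big\}.$$

*If $d_{\max}\ge(1+\kappa)a$, the right side can be replaced by $c\kappa a^2\varsigma/\sqrt{pN\log(pN)}$.*

### 5.1. Proof of Theorem 1

"With high probability" (w.h.p.) means outside an event of probability $O(N^{-4})$. Since $N\ge k\ge C_0\log N$, both $k$ and $N$ can be made large by increasing $C_0$. We use three results. The first two assume the hypotheses of Theorem 1.

**Theorem 2.** *W.h.p., $\hat X^{\rm d}$ has $\ell^2$ error at most $C\varsigma/\sqrt{k\log k}$, with $C$ absolute.*

The proof is in Appendix 1.

**Theorem 3.** *If $r\le1-\kappa$, then w.h.p. $\operatorname{dist}(X,\hat X^{\rm r})\le C_*/k$, where $C_*$ depends only on $\kappa$.*

The proof is in Appendix 2.

**Theorem 4.** *Let the noise be Gaussian with variance $\varsigma^2$, let $r>0$ be arbitrary, and let $k$ exceed an absolute constant. With probability at least $0.9$, any given estimator has*

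$$\operatorname{dist}(X,\hat X)\ge c\min\big\{1/(rk),\ \varsigma/\sqrt{k\log k}\big\}.$$

*If $r\ge1+\kappa$ and $k\ge C$, the right side can be replaced by $c\kappa\varsigma/\sqrt{k\log k}$. The constant $c$ is absolute.*

The proof is in Appendix 3.

Theorem 4 gives part (b), because $r\le2$. Theorem 2 and (3) give part (a) when $r>1-\kappa$.

Now let $r\le1-\kappa$, and write $e^{\rm d},e^{\rm r}$ for the values of dist attained by the two estimates. W.h.p. $e^{\rm r}\le C_*/k$. If $\hat X^{\rm d}$ is selected, the triangle inequality gives $e^{\rm d}\le3C_*/k$. If $\hat X^{\rm r}$ is selected, it gives $e^{\rm d}>C_*/k\ge e^{\rm r}$. In both cases the error is at most $\min\{3C_*/k,e^{\rm d}\}$, which yields (10). The failure probability $O(N^{-4})$ is below $N^{-3}$ for large $C_0$. ∎

The constant $C_1$ must depend on the range. For $p=\varsigma=1$ and $r=N^{-1/4}$, Theorem 4 gives an error of at least $cN^{-3/4}$. In this example the right side of (1) is $O(\log N/N)$, so no estimator satisfies (1) with constants independent of the range.

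### 5.2. Auxiliary Results

We use the following known facts. The probabilistic ones fail with probability $O(N^{-5})$ unless stated otherwise.

**(F1)** For a fixed set of at least $N/10$ microphones, the empirical law of the positions can be coupled to the uniform law with displacement at most $N^{-1/3}$ [10, Theorem 1.1].

**(F2)** Let $\nu$ be a seminorm with $\nu\le\mu|\cdot|$, and let $g$ be a standard Gaussian vector. Under (2),
$$\nu(\Upsilon)\le C\varsigma\big(\mathbb E\nu(g)+\mu\sqrt{\log N}\big),$$
with $C$ absolute. Indeed, symmetrization and tail comparison [11, Lemmas 6.3 and 4.6] bound all moments of $\nu(\Upsilon)$ by those of $C\varsigma\nu(g)$, and Gaussian concentration applies.

**(F3)** Let $Y_j$ be independent elements of a separable Banach space. Suppose that $\|Y_j\|\le U$ and $\sum_j\mathbb E\langle g,Y_j\rangle^2\le\sigma^2$ for all $g$ in the dual unit ball. Then
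$$\Big\|\sum Y_j\Big\|\le C\Big(\mathbb E\Big\|\sum Y_j\Big\|+\sigma\sqrt{\log N}+U\log N\Big).$$
This is Talagrand's inequality [12], applied after centering.

**(F4)** The uniform measure $\sigma_\rho$ on a circle of radius $\rho\ge\kappa/2$ has Fourier transform $O(|\xi|^{-1/2})$. By the Hardy–Littlewood–Sobolev inequality, $\|\sigma_\rho*f\|_{L^2}\le C\|f\|_{L^{4/3}}$ [13, Chapter VIII].

**(F5)** Let $Y_j$ be independent symmetric matrices of order at most $2N$ [14]. If $0\preceq Y_j\preceq2I$ and $\sum\mathbb EY_j\succeq\mu I$, then $\sum Y_j\succeq\mu I/2$ except with probability $2Ne^{-\mu/16}$. If the $Y_j$ are centered and $\pm\mathbb EY_j^l\preceq\frac{l!}2U^{l-2}\Sigma_j$ for all $l\ge2$, then $|\sum Y_j|\le C(|\sum\Sigma_j|^{1/2}\sqrt{\log N}+U\log N)$.

By (F1), the sample covariance of each group is bounded below. So a rigid motion that displaces a group by $\varepsilon$ in root mean square displaces every point of $\Omega$ by at most $C\varepsilon$. It follows that Procrustes alignment and merging increase $\ell^s$ errors by at most a constant factor, for $2\le s\le\infty$.

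Next we describe how rigid the table is under constraints of a single length. Let $(\mathcal W,P)$ be any probability space carrying a uniform point $x\in\Omega$. For a planar random vector $v$ on it, let $\bar v=E[v\mid x]$, extended by zero outside $\Omega$. With $e=(\cos\theta,\sin\theta)$, define $L_\rho v=H_\rho(x)v-S_\rho v$, where

$$H_\rho(x)=\frac\rho\pi\int_0^{2\pi}\mathbf 1\{x-\rho e\in\Omega\}\,ee^T\,d\theta,\qquad S_\rho v=\frac\rho\pi\int_0^{2\pi}ee^T\,\bar v(x-\rho e)\,d\theta .$$

For $\rho\le1$, $L_\rho$ has norm at most 4 on every $L^q$. Let primes denote an independent copy, and let $E'$ average over it. Polar coordinates give, with $e$ the direction of $x-x'$,

$$E'\big[\chi(|x-x'|)\,ee^T(v-v')\big]=\int\chi(\rho)\,L_\rho v\,d\rho . \tag{11}$$

The directions with $x-\rho e\in\Omega$ form an arc centered at $x/|x|$. The cosine of its half-angle is $\max\{-1,(|x|^2+\rho^2-1)/(2|x|\rho)\}$, which is at most $1/2$ for $\rho\le1$. Hence

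$$H_\rho(x)\succeq c\rho I\qquad(\rho\le1,\ c\text{ absolute}). \tag{12}$$

For $\rho\in\mathcal I=[\kappa/2,1-\kappa]$, the arc is the full circle when $|x|\le\kappa$. Its half-angle is therefore $\frac12$-Hölder in $\rho\in\mathcal I$, uniformly in $x$.

Let $\Pi$ be the orthogonal projection onto the *rigid fields* $b+\omega x^\perp$.

**Lemma 1.** *Fix $4\le q<\infty$. The following hold uniformly in $\mathcal W$ and $\rho\in\mathcal I$.*

*(i) The map $\rho\mapsto L_\rho$ is continuous in the operator norms of $L^2$ and $L^q$.*

*(ii) $\langle v,L_\rho v\rangle\ge c\|v-\Pi v\|_2^2$, and $L_\rho\Pi=0$.*

*(iii) There are $M\ge1$ and $\lambda<1$ such that $I-L_\rho/4-\Pi$ has norm at most $\lambda$ with respect to $\|v\|_*=\|v\|_q+M\|v\|_2$.*

*Proof.* (i) Continuity of $H_\rho$ follows from that of the arcs. The convolution in $S_\rho$ has a Fourier multiplier $\rho\,\mathsf m(\rho\xi)$, where $\mathsf m$ is continuous and vanishes at infinity. This gives continuity on $L^2$. Interpolation with the $L^\infty$ bound gives it on $L^q$.

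(ii) The operator preserves the orthogonal splitting $v=\bar v+(v-\bar v)$ and acts on the second part as $H_\rho$. By (12), it suffices to treat functions of $x$. For these, $L_\rho$ is self-adjoint and

$$\langle v,L_\rho v\rangle=\frac{\rho}{2\pi^2}\int_\Omega\int\mathbf 1\{x-\rho e\in\Omega\}\,\langle e,v(x)-v(x-\rho e)\rangle^2\,d\theta\,dx .$$

Rigid fields lie in the kernel. Since $\mathsf m$ vanishes at infinity and $\Omega$ is bounded, $S_\rho$ is compact. By (12), $L_\rho$ thus has a spectral gap above its kernel.

Let $v$ lie in the kernel. After mollification we may assume that $v$ is smooth on a slightly smaller open disc, whose radius still exceeds $\rho$. Fix $x'$ in that disc and put $f=e^\perp$. Wherever it is defined, $g(\theta)=\langle e,v(x'+\rho e)\rangle$ equals $\langle e,v(x')\rangle$, so $g''+g=0$. Written out at $x=x'+\rho e$, this reads

$$2\langle f,\partial_fv\rangle-\langle e,\partial_ev\rangle+\rho\,\langle e,\partial_f^2v\rangle=0 .$$

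For fixed $x$ this trigonometric polynomial in $\theta$ vanishes on an arc, hence identically. Its even part under $e\mapsto-e$ gives $2\langle f,\partial_fv\rangle=\langle e,\partial_ev\rangle$. Exchanging $e$ and $f$ shows that both sides vanish. So the symmetric gradient is zero and the mollified field is rigid. Letting the mollification tend to zero shows that $v$ is rigid. The kernel has dimension three for every $\rho\in\mathcal I$, so (i) makes the gap uniform.

(iii) Let $G=I-L_\rho/4-\Pi$. By (ii), $\|Gv\|_2\le\lambda_1\|v\|_2$ with $\lambda_1<1$. Jensen's inequality and (F4), applied to $|\bar v|^{q/2}$, give $\|S_\rho v\|_q\le C\|v\|_{2q/3}$. Also $\|\Pi v\|_q\le C\|v\|_2$. By (12) and interpolation between $L^2$ and $L^q$,

$$\|Gv\|_q\le(1-c)\|v\|_q+C\|v\|_{2q/3}\le(1-c/2)\|v\|_q+C'\|v\|_2 .$$

Choose $M$ with $C'/M<1-\lambda_1$. ∎

**Lemma 2.** *Let $V$ be a fixed set of $n\ge N/10$ microphones.*

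*(i) For every fixed $\eta>0$, with suitable tuning constants and large $C_0$, coarse placement has $\ell^1$ error at most $\eta$ w.h.p.*

*(ii) Condition on the positions in $V$ and on estimates computed from pairs inside $V$. Suppose that (F1) holds for $V$ and that $\|y-x\|_1\le\varepsilon\le1$ on $V$. For $k^{-1/3}\le t\le1$, an attached microphone satisfies $|y_i-x_i|^4\le C(\varepsilon+t)$ except with probability $Ck^2e^{-ckt^2}$. It always satisfies $|y_i|\le5$.*

*Proof.* Let $x\in\Omega$ and $|z|\le5$. The function $K(x,\cdot)-K(z,\cdot)$ is 2-Lipschitz and equals $\min\{|z-x|,r\}$ at $x$. Therefore

$$\|K(x,\cdot)-K(z,\cdot)\|_{L^2(\Omega)}^2\ge c|z-x|^4, \tag{13}$$

where $\Omega$ carries the uniform probability measure.

(ii) The centroid of the estimates lies within distance 2 of the origin. So the search disc contains $\Omega$ and lies in $\{|z|\le5\}$. By Bernstein's inequality and a union bound over the grid,

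$$\Big|\frac1n\sum_j\big(B_{ij}-K(x_i,x_j)\big)K(z,y_j)\Big|\le t$$

for all grid points, except with the stated probability. By (F1), the criterion in (4) divided by $n$ then equals

$$\|K(z,\cdot)-K(x_i,\cdot)\|^2-\|K(x_i,\cdot)\|^2+O(\varepsilon+t).$$

Compare the minimizer with the grid point nearest $x_i$, and use (13).

(i) Let $\mathsf K=(K(x_i,x_j))$. By (F5), with $U=C/p$ and variance $CN/p$, we have $|B-\mathsf K|\le Cn\sqrt{\log N/k}$. Rounding the positions to a grid gives a matrix $\mathsf K_m$ of rank at most $m$ with $\|\mathsf K-\mathsf K_m\|_F\le Cn/\sqrt m$. Optimality of $\hat K$ implies

$$\|\hat K-\mathsf K_m\|_F\le2\sqrt{2m}\,|B-\mathsf K|+2\|\mathsf K-\mathsf K_m\|_F .$$

So the row errors $\gamma_i=n^{-1/2}|\hat K_i-\mathsf K_i|$ have root mean square below any prescribed constant, if $m$ and then $C_0$ are large. Choose this constant below $s$, and so small that at least half of the microphones in every cell have $\gamma_i\le s$. Also take $N^{-1/3}\le s^2$.

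With probability bounded below, every representative in a draw is such a microphone from its own cell. So w.h.p. some draw has this property. If that draw assigns $i$ to the representative $j$, then $n^{-1/2}|\mathsf K_i-\mathsf K_j|\le2\gamma_i+3s$. By (13) and (F1), $|x_i-x_j|^4\le C(\gamma_i^2+s^2)$. This candidate, and hence the selected one, satisfies

$$\|(K(y_i,y_j))-\mathsf K\|_F\le C\sqrt s\,n, \tag{14}$$

with $C$ independent of $s$.

It remains to show that (14) and (F1) force an $\ell^1$ error below $\eta$ when $s$ is small. If not, take counterexamples with $s\to0$. Pass to a limit of $r$ and of the empirical laws of $(x_i,y_i)$. The limit law on $\Omega\times\Omega$ has a uniform first marginal, and $K(x,x')=K(y,y')$ for any two points of its support. The support is thus the graph of a map on $\Omega$ that preserves all distances below $r$. Such a map is locally a rigid motion, and hence globally one. The $\ell^1$ errors then tend to zero, a contradiction. ∎

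## 6. Related Methods

### 6.1. Matrix Completion and Multi-Dimensional Scaling

The analyses in [1, 3] treat the structured missing entries as a perturbation of a low-rank matrix, which produces the first term of (1). We use low rank only to start the algorithm, in the manner of Chatterjee's singular value thresholding [15]. On complete data, Theorem 1 improves the rate of classical scaling in [6] by a factor $\sqrt{\log N}$. The minimax lower bound in [6] is a worst case over a class of problems, so it does not conflict with this gain under uniform placement and proportional noise.

### 6.2. Weighted Stress Minimization

Inverse-square weights are classical under the name of elastic scaling, and (6) is a one-step estimator in the sense of Le Cam. Spectral bounds for rigidity matrices are central in [5]. The logarithm in Theorem 2 arises because, in the plane, every dyadic band of distances carries the same amount of information about a position.

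### 6.3. Connectivity-Based Localization

It is classical that a jump in a density can be located at rate $1/n$ [16]. In one latent dimension, Janssen and Smith, and later Janssen, Lin and Smith [9], used sharp connection boundaries to order the vertices of a graph faster than at the usual rate. Their iterative refinement is the closest precedent that we know for Section 4.3. Unlike the bounds in [7, 8], Theorem 3 loses no logarithm, and it holds down to $p\asymp\log N/N$. It measures an average error, whereas those bounds are uniform over the points.

The identification of the kernel in Lemma 1 is an infinitesimal analogue of the Beckman–Quarles theorem [17]. The use of two norms in part (iii) follows Lasota and Yorke [18]. The selection rule is a simple case of Lepski's method.

## 7. Conclusions

We found the optimal order of the calibration error in the model of [1], jointly in $N$, $p$ and $\varsigma$, for every fixed ratio $d_{\max}/a\ne1$. The structured missing entries cause no error floor. When the range is shorter than the radius of the table, they reduce the error to $O(1/(pN))$ at every noise level $\varsigma\le1$.

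At $d_{\max}=a$ our upper and lower bounds match only when $\varsigma\lesssim\sqrt{\log(pN)/(pN)}$. We give no upper bound for ranges that shrink with $N$. The constants $C_0$ and $C_1$ are not explicit, and we make no claim about performance on small arrays.

## Appendix 1. Proof of Theorem 2

**Rigidity.** W.h.p. every microphone has at most $k$ observed pairs of each color. Call a pair a *reference pair* if $\kappa/2\le d_{ij}\le\kappa$.

Let $\chi$ be a nonzero Lipschitz function supported on this interval, with $0\le\chi\le1$. Use (F1) to couple a uniform point $x$ with a uniform index $i$, and regard a family $(v_i)$ as a random vector. On the subspace $\Pi v=0$, which has codimension at most three, (11) and Lemma 1(ii) give

$$\frac1{N^2}\sum_{i,j}\chi(d_{ij})\,(R(x)v)_{ij}^2\ge(c-CN^{-1/3})\|v\|_2^2 .$$

So, for the set of all reference pairs, the fourth smallest eigenvalue of $R(x)^TR(x)$ is at least $cN$. Apply (F5) on the orthogonal complement of the rigid fields. For the observed reference pairs of one color, that eigenvalue is then at least $ck$ w.h.p.

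Replacing $x$ by any $y$ with $\|y-x\|_\infty\le\eta_0$ changes this rigidity matrix by at most $C\eta_0\sqrt k$ in norm. Take $\eta_0$ small. Stage 2 then retains all observed reference pairs of its color, and in Stage 3 reference pairs have weight at least one. So the kernels of $R$ in Stage 2 and of $\Lambda$ in Stage 3 are exactly the rigid fields of $y$, and

$$|R^+|\le Ck^{-1/2},\qquad|\Lambda^+|\le C/k. \tag{15}$$

**Stages 1 and 2.** Apply Lemma 2 with $\varepsilon$ and $t$ small constants. W.h.p. Stage 1 has an $\ell^\infty$ error below any prescribed constant. The later stages commute with rigid motions, so we may put $y$ in Procrustes alignment with $x$. Then $v=x-y$ is orthogonal to the rigid fields of $y$, and we may assume $\|v\|_\infty\le\eta$. In each stage we condition on everything except the noise of the color used in that stage and in later ones.

Let $\xi=\tilde d-d(x)$. Since $R^+Rv=v$,

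$$\mathcal T(z)=v+R^+\big(\xi+Q(v)-Q([z]_{2\eta})\big).$$

For $\|z\|_\infty\le2\eta$ we have $|Q'(z)|\le C\eta\sqrt k$. For small $\eta$, (15) shows that $\mathcal T$ is a Euclidean contraction with ratio $1/2$.

Put $\zeta=(I+R^+Q'(v))^{-1}R^+\xi$. This is the image of $\Upsilon$ under a fixed matrix of norm at most $Ck^{-1/2}$. By (F2), w.h.p.

$$\|\zeta\|_\infty\le C\sqrt{\log N/k}\le\eta,\qquad\|\zeta\|_4\le C\varsigma k^{-1/2}.$$

So no projection occurs at $v+\zeta$. The Taylor remainder of $Q_{ij}$ there is at most $C|\zeta_i-\zeta_j|^2$. The degree bound and (15) give $\|\mathcal T(v+\zeta)-v-\zeta\|_2\le C\|\zeta\|_4^2$. Hence $z_*=v+\zeta+\zeta'$ with $\|\zeta'\|_2\le C\varsigma^2/k$.

The new error $u=[z_*]_{2\eta}-v$ satisfies $|u_i|\le\min\{3\eta,|\zeta_i|+|\zeta_i'|\}$. Thus $|u_i|^2\le4|\zeta_i|^2+6\eta|\zeta_i'|$, and $\|u\|_4\le C\varsigma k^{-1/2}$. Stopping after $l$ iterations adds at most $C2^{-l}\sqrt N$ to this bound, which justifies the remark in Section 4.4.

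After a new alignment, the input $y$ of Stage 3 has $v=x-y$ orthogonal to its rigid fields, with

$$\|v\|_\infty\le C\eta\le\eta_0,\qquad\|v\|_4\le C\varsigma k^{-1/2}. \tag{16}$$

**The trace of $\Lambda^+$.** Let $\Phi(z)=zz^T/\max\{|z|,d_0\}^4$. It is bounded by $d_0^{-2}$ and is $Cd_0^{-3}$-Lipschitz. An observed pair contributes $-\Phi(y_i-y_j)$ to two off-diagonal blocks of $\Lambda$, and $\Phi(y_i-y_j)$ to two diagonal blocks. Let $\mathcal D$ be block diagonal with blocks

$$\mathcal D_i=\frac{p(N-1)}3\int_0^r\frac{\rho^2H_\rho(x_i)}{\max\{\rho,d_0\}^4}\,d\rho .$$

By (12) on $[d_0,\kappa]$, we have $\mathcal D\succeq c_0k\log k\cdot I$ for large $k$, with $c_0$ absolute. The difference $\Lambda-\mathcal D$ has four parts, whose squared Frobenius norms are bounded w.h.p. as follows.

- The off-diagonal blocks give at most $Nkd_0^{-4}$.
- Replacing $y$ by $x$ in the diagonal blocks gives at most $Cd_0^{-6}k^2N\|v\|_2^2\le CNkd_0^{-6}$.
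- Averaging these blocks over erasures and colors gives at most $CNkd_0^{-4}$. This is (F3) with $U=Cd_0^{-2}$ and $\sigma^2=Ckd_0^{-4}$.
- Averaging block $i$ over the positions other than $x_i$ changes it by at most $Cpd_0^{-2}\sqrt{N\log N}$, by Hoeffding's inequality. This gives at most $CNk^{3/2}d_0^{-4}$ in total.

Thus $\|\Lambda-\mathcal D\|_F^2\le CNk^{7/4}$, and $\Lambda-\mathcal D$ has at most $CNk^{-1/4}$ eigenvalues below $-k$. By Weyl's inequalities, all but that many eigenvalues of $\Lambda$ are at least $c_0k\log k-k$. Using (15) for the others, we obtain for large $k$

$$\operatorname{tr}\Lambda^+\le\frac{2N}{c_0k\log k-k}+CNk^{-5/4}\le\frac{3N}{c_0k\log k}. \tag{17}$$

**Stage 3.** The error of (6) is

$$\Lambda^+R^TW\,Q(v)+\Gamma\Upsilon,\qquad\Gamma=\Lambda^+R^TW\operatorname{diag}(d_{ij}).$$

We always have $0\le Q_{ij}(v)\le|v_i-v_j|^2/(2|y_i-y_j|)$. Also $|\Lambda^+R^TW^{1/2}|\le Ck^{-1/2}$. By (16), the first term has $\|\cdot\|_2$ norm at most $Cd_0^{-2}\|v\|_4^2\le C\varsigma k^{-11/12}$.

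For the second term, $w_{ij}^2d_{ij}^2\le2w_{ij}+2d_0^{-4}|v_i-v_j|^2$. Together with (15) and (16), this gives

$$\|\Gamma\|_F^2\le2\operatorname{tr}\Lambda^++CNk^{-2}d_0^{-4},\qquad|\Gamma|\le Ck^{-1/2}d_0^{-1}.$$

By (F2), $\|\Gamma\Upsilon\|_2$ is at most an absolute constant times $\varsigma N^{-1/2}(\|\Gamma\|_F+|\Gamma|\sqrt{\log N})$. The trace bound (17) contributes an absolute multiple of $\varsigma/\sqrt{k\log k}$. Since $k\le N$, all other terms are of smaller order as $k\to\infty$. ∎

## Appendix 2. Proof of Theorem 3

Take $q=4000$, so that $\alpha q=40$. Let $M$, $\lambda$ and $\|\cdot\|_*$ come from Lemma 1, and put $\vartheta=(1+\lambda)/2$. We choose $\epsilon\le1/4$ small, then $D_*$ large, and then $C_0$ large. Until the last step, constants $C$ do not depend on $\epsilon$ or $D_*$.

The batches need $\sum_{t<T}n_t\le CND_*^{-1/2}\le N/7$ helpers, so there are enough of them. For large $k$, every $h_t$ is at most $k^{-1/20}$.

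**Setting.** Before round $t$, condition on the positions of the helpers used so far, on all variables of pairs among them, and on the random choices of the algorithm. For an unused microphone, let $w$ collect its position $x$ and its erasure and noise variables towards those helpers. These collections are conditionally i.i.d., and $x$ is uniform. Call their law $P$. The current estimate $y$ is a fixed function of $w$. The norms below refer to $P$, and events from earlier rounds are viewed as events in the current space.

The update (9) commutes with rigid motions. For the analysis, we apply after each round a rigid motion to all estimates. It depends only on the conditioning and is specified below. Let $u_t=y-x$ be the resulting error before round $t$.

By Theorem 2 and Lemma 2(ii) with $t=k^{-1/3}$, w.h.p. there is an event $\mathcal G_0$ on which $|u_0|\le Ck^{-1/12}$, and whose complement $\mathcal B_0$ has $P(\mathcal B_0)\le k^{-100}$. For $t\ge1$ put

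$$\mathcal G_t=\mathcal G_{t-1}\cap\{|u_t|\le\epsilon h_t\},\qquad\mathcal B_t=\mathcal G_{t-1}\setminus\mathcal G_t .$$

We call a microphone *lost* if it is outside $\mathcal G_t$. We prove by induction that, with $v_t=u_t\mathbf 1_{\mathcal G_t}$,

$$\|v_t\|_*\le\delta_t,\qquad P(\mathcal B_s)\le D_s^{-40}\quad(1\le s\le t). \tag{18}$$

This holds at $t=0$ for large $k$, and so does $|v_0|\le\epsilon h_0$.

Write $\Pi v_t=b+\omega x^\perp$. The motion applied after round $t$ is the rotation by $-\omega$ followed by the translation by $-b$. Under (18), $|b|+|\omega|\le C\delta_t$. So round $t$ moves each estimate by at most $Ch_t$, and all estimates stay bounded. The $h_t$ decrease geometrically, and therefore

$$|u_t|\le Ch_s\quad\text{on }\mathcal B_s,\qquad1\le s\le t. \tag{19}$$

Assume (18) up to some $t<T$, and drop the index $t$ from $v,\delta,D,h,n$. Put

$$f(w,w')=\mathbf 1\{|x-x'|<r\}\,\phi_h(y-y').$$

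The quantity inside the brackets of (9) is $F=(pn)^{-1}\sum_jb_jf(w,w_j)$. Here the $w_j$ are i.i.d. with law $P$, and the $b_j$ are fresh erasure variables. We compare $F$ with $L_rv$ in three steps.

**Linearization.** Let $\tilde f=\mathbf 1\{|x-x'|<r\}\,\phi_h(x-x'+v-v')$. For $|\zeta|\le2\epsilon h$ and $e=z/|z|$, Taylor's formula gives

$$\Big|\phi_h(z+\zeta)-\phi_h(z)-\frac1h\psi'\Big(\frac{|z|-r}h\Big)ee^T\zeta\Big|\le C\Big(\frac\epsilon h+1\Big)|\zeta|\;\mathbf 1\big\{\big||z|-r\big|\le2h\big\}.$$

Apply this with $z=x-x'$ and $\zeta=v-v'$, multiply by $\mathbf 1\{|z|<r\}$, and average over $w'$.

- The term $\phi_h(z)$ averages to $O(h^{3/2})$, by the first identity in (7) and the Hölder continuity of the arcs.
- By (11), the linear term averages to $\int_{-1}^0\psi'(s)L_{r+sh}v\,ds$. By (7) and Lemma 1(i), this is $L_rv+o(\delta)$ in $L^q$ as $k\to\infty$, uniformly in $t$.
- The annulus has area $O(h)$. By Young's inequality, the remainder has $L^q$ norm at most $C(\epsilon+h)\delta$.

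Also $h^{3/2}/\delta=D^\alpha h^{1/2}/\epsilon\le k^{1/100-1/40}/\epsilon$. So, for large $k$,

$$\|E'\tilde f-L_rv\|_q\le C\epsilon\delta. \tag{20}$$

**Lost helpers.** With a sufficiently large constant $C$, define

$$m(x)=P(\mathcal B_0)+\sum_{s=1}^tP'\big(w'\in\mathcal B_s,\ \big||x-x'|-r\big|\le Ch_s\big).$$

By (19), for $w\in\mathcal G_t$,

$$|E'f-E'\tilde f|\le Cm(x),\qquad P'(f\ne0)\le Ch+m(x). \tag{21}$$

The function $P(\mathcal B_s\mid x)$ takes values in $[0,1]$, so its $L^{4/3}$ norm is at most $D_s^{-30}$. Applying (F4) to each circle in the annulus gives

$$\|m\|_2\le k^{-100}+C\sum_{s=1}^th_sD_s^{-30}\le ChD^{-30},$$

because the summands increase geometrically. Consequently

$$\|\min\{m,h\}\|_q\le h\,(\|m\|_2/h)^{2/q}\le ChD^{-3\alpha/2}=C\epsilon^{-1}D^{-\alpha/2}\delta. \tag{22}$$

**Fluctuations.** Let $\mathcal A=\mathcal G_t\cap\{m\le h\}$. Regard

$$Y_j=\mathbf 1_{\mathcal A}\,\big(b_jf(\cdot,w_j)-pE'f\big)$$

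as an element of the $L^q$ space in the variables $(w,b_1,\dots,b_n)$. It is random only through $w_j$, so the $Y_j$ are independent. By (8), $pnh\ge1$. Rosenthal's inequality for fixed $w$, together with (21) and Fubini's theorem, gives

$$\mathbb E\Big\|\sum Y_j\Big\|_q\le C\big(\sqrt{pnh}+(pnh)^{1/q}\big)\le C\sqrt{pnh}.$$

Whatever $w_j$ is, $\mathbf 1_{\mathcal A}f(\cdot,w_j)$ vanishes unless $x$ lies within $2h$ of the circle of radius $r$ about $y_j$. Thus $\|Y_j\|_q\le U=C(ph)^{1/q}$. For $g$ in the dual unit ball,

$$\sum_j\mathbb E\langle g,Y_j\rangle^2\le U\Big\|\sum_j\mathbb E|Y_j|\Big\|_q\le CUh\Big(\Big\|\sum_jb_j\Big\|_q+pn\Big)\le CU\,pnh .$$

Since $ph\le pk^{-1/20}\le N^{-1/20}$, we have $U\log N\le C$. So (F3) shows that, except with probability $O(N^{-5})$ over the batch,

$$\|(F-E'f)\mathbf 1_{\mathcal A}\|_q\le C\sqrt{h/(pn)}\le C\epsilon^{-1/2}D^{\alpha/2-1/4}\delta. \tag{23}$$

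**Induction step.** We have $|L_rv|\le4\epsilon h\le h$. Hence $|[F]_h-L_rv|\le\min\{|F-L_rv|,2h\}$. Use the first bound on $\mathcal A$ and the second on $\mathcal G_t\setminus\mathcal A$. Then (20)–(23) give

$$\big\|([F]_h-L_rv)\mathbf 1_{\mathcal G_t}\big\|_q\le C(\epsilon+\epsilon^{-1}D_*^{-\alpha/2})\,\delta .$$

On $\mathcal G_t$, the rigid motion after the round subtracts $\Pi v$ up to an error $O(\delta h)$. Therefore

$$u_{t+1}\mathbf 1_{\mathcal G_t}=\mathbf 1_{\mathcal G_t}\,(I-L_r/4-\Pi)v+\Delta,\qquad\|\Delta\|_*\le C(\epsilon+\epsilon^{-1}D_*^{-\alpha/2})\,\delta .$$

Choose $\epsilon$ and then $D_*$ so that $\|\Delta\|_*\le(\vartheta-\lambda)\delta$. Multiplying by an indicator does not increase $\|\cdot\|_*$, so Lemma 1(iii) gives $\|u_{t+1}\mathbf 1_{\mathcal G_t}\|_*\le\delta_{t+1}$. By Markov's inequality,

$$P(\mathcal B_{t+1})\le\big(\delta_{t+1}/(\epsilon h_{t+1})\big)^q=D_{t+1}^{-40}.$$

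This proves (18) at $t+1$. There are $O(\log N)$ rounds, so (18) holds at $T$ w.h.p.

**Final error.** Now fix $\epsilon$ and $D_*$. By (18) and (19),

$$E\,(k|u_T|)^{20}\le D_*^{20}+C\sum_{s=1}^TD_s^{20(1+\alpha)-40}+Ck^{-80}\le C .$$

For the microphones that are not helpers, the variables $k^2|u_T|^2$ are thus conditionally i.i.d. with a bounded tenth moment. By the inequalities of Rosenthal and Markov, their average exceeds its mean by more than one with probability $O(N^{-5})$. So each of the two runs has $\ell^2$ error at most $C/k$ w.h.p. Merging and (3) complete the proof. ∎

## Appendix 3. Proof of Theorem 4

**Reduction to positions.** Reveal the positions in a fixed half $V$ of the array, and call the other microphones hidden. Let $\bar x_V$ be the mean of the revealed positions, and put $\Sigma=\sum_{j\in V}(x_j-\bar x_V)(x_j-\bar x_V)^T$. Given an estimator $\hat X$, define

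$$z_i=\Sigma^{-1}\sum_{j\in V}(J\hat X\hat X^TJ)_{ij}\,(x_j-\bar x_V),\qquad T_i=z_i-\bar z_V+\bar x_V .$$

If $\hat X=X$, then $T_i=x_i$. W.h.p. $\Sigma\succeq cNI$, so linearity gives

$$\sum_i|T_i-x_i|^2\le CN\operatorname{dist}(X,\hat X)^2. \tag{24}$$

All constants in this appendix are absolute.

**One hidden microphone.** Fix a hidden $i$. Let $P_x$ be the joint law of all observations and all other positions, given $x_i=x$. Its dependence on $x$ lies in $N-1$ independent factors, each consisting of $x_j$ and the outcome for the pair $ij$.

Shift $x$ by $v$, and put $t=|v|/\varsigma\le1$. The pair $ij$ crosses the range limit with probability at most $Cr|v|$. In that case the squared Hellinger distance between the two outcome laws is at most $2p$. If the pair stays within range, that distance is at most $Cp\min\{1,t^2/d_{ij}^2\}$, by the formula for two Gaussians and $\varsigma\le1$. Integrating over $x_j$ and summing over $j$,

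$$H^2(P_x,P_{x+v})\le Ck\big(r|v|+t^2\log(e/t)\big). \tag{25}$$

If $r\ge1+\kappa$ and $|x|,|x+v|\le\kappa$, no crossing occurs and the first term is absent.

For the first claim, take $\mu=1/4$ and $\delta=c_1\min\{1/(rk),\varsigma/\sqrt{k\log k}\}$. For the second, take $\mu=\kappa/2$ and $\delta=c_1\varsigma/\sqrt{k\log k}$. Let $v_l=(3l\delta,0)$ for $l=1,\dots,100$. For large $k$, $|v_l|\le\mu/2$.

If $c_1$ is small, (25) bounds the total variation distance between $P_x$ and $P_{x+v_l}$ by $1/100$ whenever $|x|\le3\mu/2$. The discs of radius $\delta$ about the points $x+v_l$ are disjoint, so

$$\sum_{l=1}^{100}P_{x+v_l}\big(|T_i-x-v_l|\le\delta\big)\le2 .$$

Integrating over $|x|\le3\mu/2$ gives

$$\mathbb P\big(|T_i-x_i|\le\delta\ \big|\ |x_i|\le\mu\big)\le\frac{2\,(3/2)^2}{100}=0.045 .$$

**Counting.** Let $n_0\asymp\mu^2N$ be the expected number of hidden microphones with $|x_i|\le\mu$. By Markov's inequality, with probability at least $0.91$ at most $n_0/2$ of them have $|T_i-x_i|\le\delta$. For large $N$, with probability at least $0.99$ there are at least $0.9n_0$ of them and (24) holds. So with probability at least $0.9$, the left side of (24) is at least $0.4n_0\delta^2$, and $\operatorname{dist}(X,\hat X)\ge c\mu\delta$. ∎

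## References

[1] M. J. Taghizadeh, R. Parhizkar, P. N. Garner, H. Bourlard, A. Asaei, Ad hoc microphone array calibration: Euclidean distance matrix completion algorithm and theoretical guarantees, arXiv:1409.0203.

[2] R. H. Keshavan, A. Montanari, S. Oh, Matrix completion from noisy entries, J. Mach. Learn. Res. 11 (2010).

[3] R. Parhizkar, A. Karbasi, S. Oh, M. Vetterli, Calibration using matrix completion with application to ultrasound tomography, arXiv:1012.4928.

[4] A. Karbasi, S. Oh, Robust localization from incomplete local information, arXiv:1110.3018.

[5] A. Javanmard, A. Montanari, Localization from incomplete noisy distance measurements, arXiv:1103.1417.

[6] S. Vishwanath, E. Arias-Castro, Minimax optimality of classical scaling under general noise conditions, arXiv:2502.00947.

[7] V. Dani, J. Díaz, T. P. Hayes, C. Moore, Reconstruction of random geometric graphs: breaking the $\Omega(r)$ distortion barrier, arXiv:2107.14323.

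[8] Graph matching in random geometric graphs II: information-theoretic limits, arXiv:2612.38487.

[9] J. Janssen, A. Smith, Reconstruction of line-embeddings of graphons, Electron. J. Stat. 16 (2022); J. Janssen, N. Lin, A. Smith, Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates, arXiv:2605.27172.

[10] N. García Trillos, D. Slepčev, On the rate of convergence of empirical measures in $\infty$-transportation distance, Canad. J. Math. 67 (2015).

[11] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[12] T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005).

[13] E. M. Stein, Harmonic Analysis, Princeton University Press, 1993.

[14] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[15] S. Chatterjee, Matrix estimation by universal singular value thresholding, Ann. Statist. 43 (2015).

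[16] I. A. Ibragimov, R. Z. Has'minskii, Statistical Estimation: Asymptotic Theory, Springer, 1981.

[17] F. S. Beckman, D. A. Quarles, On isometries of Euclidean spaces, Proc. Amer. Math. Soc. 4 (1953).

[18] A. Lasota, J. A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, Trans. Amer. Math. Soc. 186 (1973).
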